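# HOW SMOOTH CAN AN EXACT PENALTY FUNCTION BE?

Claude

*Autonomous unpublished manuscript*

## Abstract

An objective function containing parameters is minimized over a fixed nonempty closed set $R\subset\mathbb R^n$, and a solution is assumed to exist for every value of the parameters. An unconstrained function of the same variables is called exact if it always has the same global minimizers and the same minimum value. Smoothness is understood jointly in the variables and the parameters.

Whatever $R$ may be, every objective with a Lipschitz gradient has an exact penalty function with a Lipschitz gradient. For $2\le k\le\infty$, every $C^k$ objective has a $C^k$ one if and only if $R$ is a $C^k$ submanifold without boundary. Every polynomial objective has a polynomial one if and only if $R$ is an algebraic set with nonsingular complexification.

In the last case an explicit polynomial, built from one feasible point and a sufficiently large exponent, also has exactly the local minimizers of the constrained problem. No compactness is needed. Consequently a polynomial which is nonnegative on such a set agrees there with a polynomial which is nonnegative everywhere.

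## 1. Introduction

McCormick [3] interpreted Fletcher's exact penalty functions [1], [2] as approximations to an idealized function. For equality constraints this is $f[x-d(x)]+q\|d(x)\|^2$, where $x-d(x)$ is a feasible point closest to $x$. It has the right local and global minimizers but can be discontinuous. Its Taylor approximations are smooth under regularity assumptions but can have additional minimizers. With inequalities, both kinds of function are defined piecewise. This leaves the question of how much smoothness is compatible with exactness.

Later work has mainly supplied sufficient conditions. Continuously differentiable functions for regular inequality constraints were found by Glad and Polak [4] and Di Pillo and Grippo [5]; see also Dolgopolik [6]. For regular equality constraints, Goyens, Eftekhari and Boumal [7] and Xiao, Liu and Toh [8] analyze smooth functions near the feasible set. The negative result of Bertsekas [9] concerns the sum of the objective and a function of the constraint values. Here no particular form of the penalty function is assumed.

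Let $R\subset\mathbb R^n$ be nonempty and closed, and consider

$$\underset{x}{\text{minimize}}\quad f(x,w)\quad\text{subject to}\quad x\in R, \tag{1}$$

where $w\in\mathbb R^s$ is a vector of parameters. Write $v(w)$ for the optimal value. Call $f$ *solvable* if (1) has a solution for every $w$. A function $E$ on $\mathbb R^{n+s}$ is an *exact penalty function* for a solvable $f$ if

$$E(x,w)\ge v(w),\quad\text{with equality if and only if } x \text{ solves (1).}$$

Smoothness always refers to $(x,w)$ jointly. A formula which is smooth in the problem data has this joint smoothness automatically. The results are as follows.

| Class of functions | Sets $R$ for which every solvable $f$ in the class has an exact $E$ in the class | Theorem |
|---|---|---|
| Lipschitz gradient | all closed sets | 6 |
| $C^k$, $2\le k\le\infty$ | exactly the $C^k$ submanifolds | 2 |
| Polynomial | exactly the algebraic sets with nonsingular complexification | 4 |

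Submanifolds have no boundary, and their components may differ in dimension. In the last two rows a single test problem decides the matter, namely the closest point problem underlying McCormick's function.

The nearest earlier result is that of Poly and Raby [10], who characterize submanifolds by smoothness of the squared distance. It does not apply directly, because the minimum of a smooth $E$ over $x$ need not be smooth, and no nondegeneracy of $E$ is assumed here.

Theorem 3 gives a polynomial with the same local and global minimizers as the idealized function. It implies an extension theorem for nonnegative polynomials, which has a converse when free variables are allowed (Theorem 5). Scheiderer [11] proved such an extension theorem for nonsingular curves; the writer knows of no earlier proof in higher dimension. Theorems 1 and 7 limit what can be gained from multiplier and slack variables.

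The negative results use both joint smoothness and preservation of the optimal value. They say nothing about merit functions which give up either property. Throughout, derivatives of scalar functions are row vectors.

## 2. The Closest Point Problem

Let $D(z)$ be the distance from $z$ to $R$. The test problem, with parameter $z\in\mathbb R^n$, is

$$\underset{x}{\text{minimize}}\quad \|x-z\|^2\quad\text{subject to}\quad x\in R. \tag{2}$$

Let $\Gamma$ be the set of pairs $(x,z)$ for which $x$ solves (2).

The obstruction is already visible for $R=[0,\infty)$. Suppose $E$ is exact and $C^2$. On the ray $x=z>0$ one has $E_x=E_z=0$, and differentiation along the ray gives $E_{xz}+E_{zz}=0$. On the ray $x=0$, $z<0$ one has $E_x=0$ and $E_z=2z$, which gives $E_{xz}+E_{zz}=2$. These are incompatible at the origin.

The general argument needs much less than exactness, and it allows extra variables. Fix $x_0\in R$ and $\varepsilon>0$. Let $\Gamma_\varepsilon$ consist of the pairs in $\Gamma$ with $\|x-x_0\|<\varepsilon$ and $\|z-x_0\|<\varepsilon$. Consider a function $E(u,z)$, $u\in\mathbb R^m$, and a Lipschitz map $\sigma:\Gamma_\varepsilon\to\mathbb R^m$ such that

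$$E(\sigma(x,z),z)=\|x-z\|^2,\qquad E_u(\sigma(x,z),z)=0\qquad\text{on }\Gamma_\varepsilon. \tag{3}$$

The function need only be defined on an open set containing these points. A differentiable exact penalty function for (2) satisfies (3) with $\sigma(x,z)=x$.

Two published results will be used.

* (Asplund [12].) Any map $P$ assigning to each $z$ a closest point of $R$ is differentiable almost everywhere.
* (Poly and Raby [10].) If $2\le k\le\infty$ and $D^2$ is $C^k$ near $x_0\in R$, then $R$ is a $C^k$ submanifold near $x_0$.

**Lemma 1.** Suppose $E\in C^1$ satisfies (3) with $\sigma$ Lipschitz. Then $E_z(\sigma(x,z),z)=2(z-x)^T$ on $\Gamma_\varepsilon$.

*Proof:* For $(x,z)$ and $(\hat x,\hat z)$ in $\Gamma$, minimality gives

$$2(z-\hat x)^T(\hat z-z)\le D(\hat z)^2-D(z)^2-\|\hat z-z\|^2\le 2(z-x)^T(\hat z-z). \tag{4}$$

Hence $(D^2)'(z)=2[z-P(z)]^T$ wherever $P$ is continuous. Suppose $P$ is differentiable at $z$ and $(P(z),z)\in\Gamma_\varepsilon$. Then $\sigma(P(\hat z),\hat z)-\sigma(P(z),z)=O(\|\hat z-z\|)$, so (3) gives $(D^2)'(z)=E_z$. This proves the assertion for such pairs.

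Now let $(x,z)\in\Gamma_\varepsilon$ be arbitrary. For $0\le t<1$ the only closest point to $z_t=x+t(z-x)$ is $x$. By Asplund's theorem, $(x,z_t)$ is therefore a limit of pairs of the kind just treated. Continuity gives the assertion at $(x,z_t)$, and then at $(x,z)$. Q.E.D.

**Theorem 1.** Suppose $E\in C^2$ satisfies (3) with $\sigma$ Lipschitz. Then $R$ is a $C^2$ submanifold near $x_0$. If $\sigma(x,z)=x$ and $E\in C^k$, $2\le k\le\infty$, then $R$ is a $C^k$ submanifold near $x_0$.

*Proof:* Call $(a,c)\in\mathbb R^n\times\mathbb R^n$ a *secant* at $\gamma\in\Gamma_\varepsilon$ if it is a limit of quotients $(\gamma_j-\hat\gamma_j)/t_j$, where $t_j>0$ and $\gamma_j,\hat\gamma_j\to\gamma$ in $\Gamma_\varepsilon$. Along a subsequence the corresponding quotients of $\sigma$ converge to some $b$. By (3) and Lemma 1, the Hessian at the point corresponding to $\gamma$ satisfies

$$E''\begin{pmatrix}b\\ c\end{pmatrix}=\begin{pmatrix}0\\ 2(c-a)\end{pmatrix}. \tag{5}$$

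Because $E''$ is symmetric, any two solutions $(a,b,c)$ and $(\tilde a,\tilde b,\tilde c)$ of (5) obey

$$\tilde c^{\,T}a=c^T\tilde a. \tag{6}$$

First take $\gamma_0=(x_0,x_0)$. A closest point to $x_0+t\tilde c$ lies within $2t\|\tilde c\|$ of $x_0$. Thus every $\tilde c$ occurs in some secant at $\gamma_0$. By (6),

$$\text{a solution of (5) at }\gamma_0\text{ with }c=0\text{ has }a=0. \tag{7}$$

It follows that $\|x-\hat x\|\le C\|z-\hat z\|$ for some $C$ and all pairs of $\Gamma$ near $\gamma_0$. Otherwise division by $t_j=\|x_j-\hat x_j\|$ would produce a secant $(a,0)$ with $\|a\|=1$. So the closest point $P(z)$ is unique and Lipschitz on a small open ball about $x_0$.

Let $z$ lie in that ball. Since $P$ is Lipschitz, each coordinate vector $e_i$ occurs in a secant $(a_i,e_i)$ at $(P(z),z)$. Let $J$ be the matrix with rows $a_i^T$. By (6), every secant $(a,c)$ at this point has $a=Jc$. Therefore

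$$P(z_1)-P(z_2)=J(z_1-z_2)+o(\|z_1-z_2\|)\qquad\text{as } z_1,z_2\to z.$$

A map which is strictly differentiable at every point of an open set is $C^1$. By (4), $D^2$ is $C^2$, and [10] gives the first assertion.

For the second, the $C^{k-1}$ map $\Phi(x,z)=(E_x,\;E_z-2(z-x)^T)$ vanishes on $\Gamma_\varepsilon$. If $\Phi_x(\gamma_0)a=0$, then (5) holds with $b=a$ and $c=0$, so $a=0$ by (7). Thus $\Phi_x(\gamma_0)$ has rank $n$. The implicit function theorem, applied to $n$ suitable components of $\Phi$, shows that $P$ is $C^{k-1}$ near $x_0$. Then $D^2$ is $C^k$ and [10] applies again. Q.E.D.

**Theorem 2.** Suppose $R$ is nonempty and closed, and $2\le k\le\infty$. The following are equivalent.

(i) Problem (2) has a $C^k$ exact penalty function.

(ii) $R$ is a $C^k$ submanifold.

(iii) Every solvable $f\in C^k$ has a $C^k$ exact penalty function.

*Proof:* Clearly (iii) implies (i), and (i) implies (ii) by Theorem 1.

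Assume (ii). Submanifold charts give open sets $U_i$ covering $R$, and $C^k$ maps $A_i:U_i\to R$ which fix $R\cap U_i$. On $U_i$ use the function $f(A_i(x),w)+\|x-A_i(x)\|^2$. On the complement of $R$ use $f(x_0,w)+1$, where $x_0\in R$. On its own domain, each of these equals $f$ at feasible points and exceeds $v(w)$ at infeasible ones. A smooth partition of unity in $x$ combines them and preserves both properties. Q.E.D.

Thus the usual assumption of equality constraints with independent gradients is, up to a local rewriting of the constraints, necessary for a twice differentiable exact penalty function.

## 3. A Polynomial Exact Penalty Function (Equality Case)

Let $R$ be a nonempty real algebraic set. Let the components of $h$ generate the ideal of all real polynomials vanishing on $R$. The *complexification* of $R$ is

$$V=\{x\in\mathbb C^n\mid h(x)=0\}.$$

It is the Zariski closure of $R$, and $h$ generates its ideal over $\mathbb C$. It is *nonsingular* if, at every $x\in V$, the dimension of $\ker h'(x)$ equals the local dimension of $V$. In that case $R$ is a submanifold with tangent spaces $\ker h'(x)$.

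McCormick obtains Fletcher's function by approximating $d(x)$ with $h'(x)^+h(x)$. The Moore–Penrose inverse is seldom a polynomial, but only the first of its four defining equations will be needed. The next lemma is a matrix form of a standard criterion for nonsingularity. Nie [13] uses a full rank version to express Lagrange multipliers by polynomials.

**Lemma 2.** $V$ is nonsingular if and only if there is a real polynomial matrix $B$ with

$$h'(x)B(x)h'(x)=h'(x)\qquad\text{for }x\in R. \tag{8}$$

*Proof:* If (8) holds on $R$, it holds on $V$. There $Bh'$ is idempotent and has the same rank as $h'$. This rank equals the trace of $Bh'$, so it is locally constant on $V$. Regular points are dense in every irreducible component. Hence $\dim\ker h'(x)$ equals the dimension of each component through $x$, and $V$ is nonsingular.

Conversely, a nonsingular $V$ is the disjoint union of the algebraic sets $V_r$ on which $h'$ has rank $r$. Let $r\ge1$. For each $r$ by $r$ submatrix $S$ of $h'$, form $B_S$ by placing the adjugate of $S$ in the transposed position and zeros elsewhere. The entries of $(\det S)h'-h'B_Sh'$ are bordered determinants of order $r+1$, so they vanish on $V_r$.

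By the Nullstellensatz there are polynomials $c_S$, vanishing on $V\setminus V_r$, with $\sum_S c_S\det S=1$ on $V_r$. The real part of $\sum_r\sum_S c_SB_S$ satisfies (8). Q.E.D.

Suppose (8) holds. Choose $x_0\in R$ and put

$$d(x)=B(x)h(x),\qquad \alpha(x)=2+\|x-x_0\|^2,\qquad \beta(w)=2+\|w\|^2 .$$

The proposed penalty function is

$$E(x,w)=f[x-d(x),w]+[\alpha(x)\beta(w)]^N\,\|h(x)\|^2. \tag{9}$$

For the unit circle one may take $B(x)=x/2$, which gives $x-d(x)=\tfrac12(3-\|x\|^2)x$. Composing $f$ with maps of this kind is the constraint dissolving method of [8], where a constant multiplies $\|h\|^2$. Large powers of a quadratic were used by Kurdyka and Spodzieja [14] to make positive polynomials convex.

The weight in (9) controls the behavior at infinity and removes infeasible local minimizers. Such minimizers do occur in the earlier functions. For $f=0$ and $h=x+x^5$, Fletcher's function and its second order version in [3] both reduce to $q(h/h')^2$. This has a local minimizer where $x^4=1+2/\sqrt5$, for every $q>0$.

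**Theorem 3.** Suppose $V$ is nonsingular and $f$ is any polynomial. For all sufficiently large $N$, the polynomial (9) has the following properties for every $w$.

(a) $E=f$ on $R$. For every $x$, and every point $y\in R$ closest to $x-d(x)$,

$$E(x,w)\ge f(y,w)+\|h(x)\|^2. \tag{10}$$

(b) At every infeasible $x$ with $E_x=0$, the matrix $E_{xx}$ has a negative eigenvalue.

(c) $E(\cdot,w)$ and problem (1) have the same infimum, the same global minimizers and the same local minimizers.

The proof uses standard facts about semialgebraic sets [15], [16]. A semialgebraic function of one variable is eventually $C^1$, monotone and bounded by a power of the variable. A semialgebraic family of nonempty sets has a semialgebraic selection. The first fact has the following consequence.

**Growth bound.** If $\phi$ and $\tau\ge2$ are semialgebraic, and $\phi$ is bounded on each set $\{\tau\le t\}$, then $|\phi|\le\tau^M$ for some $M$.

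Indeed, $\sup\{|\phi|:\tau\le t\}$ is a nondecreasing semialgebraic function of $t$, and constants can be absorbed because $\tau\ge2$.

*Proof of Theorem 3:* Write $p=\|h\|^2$, $A(x)=x-d(x)$ and $F(x,w)=f(A(x),w)$.

*Step 1: estimates.* If $y$ is closest to $x$, then $x-y$ is orthogonal to $\ker h'(y)$. The rank of $h'$ is locally constant on $R$, so its nonzero singular values are bounded away from zero on bounded parts of $R$. Taylor's formula and compactness now show that $p$ and $D^2$ are within constant factors of each other on every bounded set.

On $R$ one has $d=0$ and $d'=Bh'$. By (8), each of

$$h(A(x)),\qquad h'(x)d(x)-h(x),\qquad F_x(x,w)d(x)$$

vanishes on $R$ together with its derivative in $x$. For the last one, that derivative is $f_x(I-Bh')Bh'$. Each is therefore $O(p)$ on bounded sets.

In particular $D(A(x))=O(p)$. Hence $f(y,w)-F(x,w)=O(p)$ on bounded sets, uniformly over the points $y$ closest to $A(x)$. Applying the growth bound to the relevant quotients gives an $M\ge1$ such that, everywhere,

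$$|f(y,w)-F|,\ |F_xd|\le(\alpha\beta)^Mp,\qquad \|F_x\|,\ \|F_{xx}\|\le(\alpha\beta)^M, \tag{11}$$

$$|p'd-2p|\le\alpha^Mp^{3/2},\qquad \|d\|\le\alpha^Mp^{1/2}. \tag{12}$$

For $N>M$, (a) follows from (11).

*Step 2: infeasible stationary points are not too close to $R$.* At such a point

$$p'+Np\,\alpha'/\alpha=-(\alpha\beta)^{-N}F_x. \tag{13}$$

Multiply by $d$ and use (11), (12) and $\|\alpha'\|\le\alpha$. The result is $2p\le(N+1)\alpha^Mp^{3/2}+p$. Thus

$$1/p\le(N+1)^2\alpha^{2M}. \tag{14}$$

*Step 3: they lie in a fixed ball.* There is a $t_0>0$ such that

$$p'+\mu p\,\alpha'/\alpha\ne0\quad\text{whenever } p(x)>0,\ \|x-x_0\|\ge t_0,\ \mu\ge t_0. \tag{15}$$

If not, there is a semialgebraic curve $(x(t),\mu(t))$ of zeros with $p>0$, $\|x(t)-x_0\|\ge t$ and $\mu(t)\ge t$. For large $t$ the curve is $C^1$, $\alpha$ increases along it, and

$$\frac{d}{dt}\log p=-\mu(t)\frac{d}{dt}\log\alpha .$$

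Then $p\alpha^j$ is eventually decreasing for every $j$, so $p(x(t))=O(t^{-2j})$ for every $j$. This contradicts the polynomial growth of the semialgebraic function $1/p(x(t))$.

On the set where $p>0$ and $\|x-x_0\|\ge t_0$, define

$$\phi(x)=\min_{\mu\ge t_0}\|p'+\mu p\,\alpha'/\alpha\|.$$

This function is semialgebraic, continuous because $p\alpha'\neq0$, and positive by (15). The sublevel sets of $\alpha+1/p$ in its domain are compact. The growth bound gives $1/\phi\le(\alpha+1/p)^L$ for some $L\geq1$.

If $N\ge t_0$ and a stationary point lies in this domain, (13) gives $\phi\le\alpha^{M-N}$. Together with (14) this yields

$$\alpha^{\,N-M-2ML}\le\left[2(N+1)^2\right]^L .$$

Since $\alpha\ge2$, this is impossible for large $N$. All infeasible stationary points then satisfy $\|x-x_0\|<t_0$.

*Step 4: proof of (b).* Suppose that, for a sequence $N\to\infty$, there are $w=w_N$ and infeasible $x=x_N$ with $E_x=0$ and $E_{xx}$ positive semidefinite. The $x_N$ are bounded, so $1/p=O(N^2)$ by (14).

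Put $\Psi=\log p+N\log\alpha$, so that $E=F+\beta^Ne^\Psi$. Divide $E_x$ and $E_{xx}$ by $(\alpha\beta)^Np$. By (11) the terms coming from $F$ are $O(N^24^{-N})$, uniformly in $w$. Hence

$$\Psi'(x)\to0,\qquad \Psi''(x)\succeq-o(1)I. \tag{16}$$

Let $D=D(x)$ and $r=\|x-x_0\|\ge D$. Since $(\log p)'=O(1/D)$, the first part of (16) gives

$$Nr=O(1/D). \tag{17}$$

In particular $D\to0$.

Write $x=y+De$ with $y$ closest to $x$. Then $p(y+te)$ is a polynomial in $t$ with bounded coefficients. Its lowest term is $\|h'(y)e\|^2t^2$, whose coefficient is bounded away from zero. Therefore

$$e^T(\log p)''e=-(2+o(1))/D^2.$$

Also $(\log\alpha)''\preceq I$. The second part of (16) now forces $ND^2\ge1$ for large $N$. With (17) this gives $r=O(D)$, so $r\to0$ and $r^2=O(p)$.

Both $p$ and $p'$ vanish at $x_0$, so $p'(x)(x-x_0)=2p+O(r^3)$. Since $\alpha'(x)(x-x_0)\ge0$,

$$\Psi'(x)(x-x_0)\ge2-O(r).$$

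This contradicts (16).

*Step 5: proof of (c).* The statements about the infimum and the global minimizers follow from (a). A local minimizer of $E$ is feasible by (b), and it is a local minimizer of (1) because $E=f$ on $R$.

Conversely, let $\bar x$ be a local minimizer of (1). As $x\to\bar x$, the points $y$ in (10) tend to $\bar x$. Hence $E(x,w)\ge f(y,w)\ge f(\bar x,w)=E(\bar x,w)$ near $\bar x$. Q.E.D.

Taking $w$ to be the coefficient vector of $f$ shows that one exponent serves all objectives of a given degree. No estimate of its size is claimed.

## 4. The Necessity of Nonsingularity

The displacement $d(x)$ was put into (9) by hand. The next proof shows that such a displacement can be read off from any polynomial exact penalty function for (2).

**Theorem 4.** Suppose $R$ is nonempty and closed. The following are equivalent.

(i) Problem (2) has a polynomial exact penalty function.

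(ii) $R$ is algebraic and its complexification is nonsingular.

(iii) Every solvable polynomial $f$ has a polynomial exact penalty function.

*Proof:* Theorem 3 shows that (ii) implies (iii), which implies (i).

Let $E(x,z)$ be as in (i). Then $E(z,z)\ge D(z)^2$, and $E(z,z)=0$ on $R$. Thus $R=\{z\mid E(z,z)=0\}$ is algebraic. Let $h$ generate its ideal, and define

$$d(x)=\tfrac12E_z(x,x)^T .$$

By Lemma 1, $d$ vanishes on $R$. Hence $d=Bh$ for a polynomial matrix $B$.

Fix $x\in R$, and let $\nu^T$ be a row of $h'(x)$. There is a $C$ with $|\nu^T(y-x)|\le C\|y-x\|^2$ for all $y\in R$. This follows from Taylor's formula when $\|y-x\|\le1$ and is immediate otherwise. So $(x,x+t\nu)\in\Gamma$ for small $|t|$, and Lemma 1 gives

$$(E_x+E_z)(x,x+t\nu)=2t\nu^T .$$

Differentiate at $t=0$ and use the equality of mixed partial derivatives. The result is $\nu^Td'(x)=\nu^T$. Since $d'=Bh'$ on $R$, this is (8), and Lemma 2 applies. Q.E.D.

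Condition (ii) involves complex points, so it can fail although the constraint gradients are independent at every feasible point. The ordinary torus in $\mathbb R^3$ is an example. Its ideal is generated by

$$h(x)=(\|x\|^2+3)^2-16(x_1^2+x_2^2),$$

and $V$ is singular at $(0,0,\pm i\sqrt3)$.

Here the failure can be seen on a single objective. The polynomial $f=(x_1-2)^2+x_2^2+x_3^2-1$ is nonnegative on the torus and vanishes on the circle $(2+\cos\theta,0,\sin\theta)$. Since $h=f\cdot(f+8x_1)-16x_2^2$, one has $h'=8x_1f'$ on that circle. If a polynomial $f+\lambda h$ were nonnegative on $\mathbb R^3$, its derivative would vanish on the circle. This would force $\lambda=-1/[8(2+\cos\theta)]$, which is not a trigonometric polynomial.

The next theorem shows that every singularity produces such an example once free variables are allowed.

**Theorem 5.** Suppose $R$ is a nonempty real algebraic set. Its complexification is nonsingular if and only if, for every $s\ge0$, each polynomial nonnegative on $R\times\mathbb R^s$ agrees there with a polynomial nonnegative on $\mathbb R^{n+s}$.

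*Proof:* If $V$ is nonsingular, (9) is the required polynomial by Theorem 3(a).

Suppose $x^*\in V$ is singular, and let $V_1$ be an irreducible component through it. Then $\dim V_1\ge1$. The real points of $V_1$ are Zariski dense, so one of them, $y^*$, is a regular point of $V$. Note that $\operatorname{rank}h'(x^*)<\operatorname{rank}h'(y^*)$.

Cut $V_1\times\mathbb C$ repeatedly by general real hypersurfaces of high degree through $(x^*,i)$, its conjugate, and $(y^*,0)$. Away from these three points the hypersurfaces define an embedding. By Bertini's theorem [17, Theorem 6.3], a general one meets an irreducible variety of dimension at least two in an irreducible set. The three points create no further components, since every component has positive dimension. A general hypersurface is also transversal at $(y^*,0)$. The outcome is an irreducible curve, defined over $\mathbb R$, which contains the three points and is nonsingular at $(y^*,0)$.

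Let $Y\subset\mathbb C^s$ be its normalization, with real polynomial map $w\mapsto(\gamma(w),t(w))$ onto the curve. Then $Y$ is nonsingular and has a real point. Its set $Y_{\mathbb R}$ of real points is therefore Zariski dense. Its real coordinate ring $\mathcal O$ is a Dedekind domain.

Consider the matrix $H(w)=h'(\gamma(w))^T$ over $\mathcal O$. At a point above $(x^*,i)$ its rank is below the generic rank. The cokernel of $H$ therefore has a nonzero element annihilated by the maximal ideal of that point. This ideal contains $1+t^2$. Hence there are real polynomial vectors $\nu(w)$ and $\mu(w)$ with

$$(1+t^2)\nu=H\mu\ \text{ on }Y,\qquad \nu\ \text{ not in the image of }H\text{ over }\mathcal O. \tag{18}$$

For $x\in R$ and $w\in Y_{\mathbb R}$ one has $h(x)=h(\gamma(w))=0$. Taylor's formula bounds $\|h'(\gamma)(x-\gamma)\|$ by a polynomial times $\|x-\gamma\|^2$. By (18), for large $M$,

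$$f_1(x,w)=\nu^T(x-\gamma)+(2+\|x\|^2+\|w\|^2)^M\|x-\gamma\|^2$$

is nonnegative on $R\times Y_{\mathbb R}$.

Apply Theorem 3 with feasible set $Y_{\mathbb R}$, variable $w$ and parameter $x$. It gives a polynomial $f$ which equals $f_1$ on $\mathbb R^n\times Y_{\mathbb R}$ and is nonnegative on $R\times\mathbb R^s$.

Any polynomial agreeing with $f$ on $R\times\mathbb R^s$ has the form $G=f+\lambda^Th$. It vanishes at $(\gamma(w),w)$ for $w\in Y_{\mathbb R}$. If $G$ were nonnegative everywhere, $G_x$ would vanish at these points, so

$$\nu(w)=-H(w)\lambda(\gamma(w),w)$$

on $Y_{\mathbb R}$, and hence on $Y$. This contradicts (18). Q.E.D.

The free variables are needed for the converse. On the singular set $x_1x_2=0$ in the plane, a nonnegative polynomial restricts to $|a(x_1)|^2$ and $|b(x_2)|^2$ for complex polynomials which can be chosen with $a(0)=b(0)$. It extends as $|a(x_1)+b(x_2)-a(0)|^2$.

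## 5. The Inequality Constrained Problem

Let $R=\{x\mid h(x)=0,\ g(x)\ge0\}$ with $C^2$ constraint functions. Suppose that at $x_0\in R$ the active gradients are independent and at least one inequality is active. The tangent cone at $x_0$ is not a subspace, so $R$ is not a submanifold there.

Near $(x_0,x_0)$ the multipliers of (2) solve a linear system of full column rank. They are therefore Lipschitz functions of $(x,z)\in\Gamma$, and Theorem 1 applies with $u$ consisting of $x$ and the multipliers. No $C^2$ function of the variables, multipliers and parameters can be stationary, and equal to the optimal value, at all solutions of (2).

A Lipschitz gradient, on the other hand, is attainable for any closed set. The starting point is the function considered at the end of [3], now known as the Moreau envelope:

$$U_q(x,w)=\inf_{y\in R}\left\{f(y,w)+q\|x-y\|^2\right\}.$$

It is exact but generally has corners. They can be removed by a convex envelope, a device related to the regularization of Lasry and Lions [18] and used in [19]. What must be checked is that the optimal value survives for every $w$.

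**Theorem 6.** Suppose $R$ is any nonempty closed set, $f$ is solvable, and $f'$ is Lipschitz with constant $L$. Let $q>0$ and $K=q+L/2+L^2/q$. Then

$$E=\operatorname{conv}\left(U_q+K\|\cdot\|^2\right)-K\|\cdot\|^2$$

is an exact penalty function with a Lipschitz gradient. Here the norm and the convex envelope are taken in $(x,w)$ jointly.

*Proof:* Fix $(x,w)$. For any $(\hat x,\hat w)$ and $y\in R$, put $a=\|\hat x-x\|$, $b=\|\hat w-w\|$ and $r=\|x-y\|$. Then

$$f(y,\hat w)\ge f(y,w)+f_w(x,w)(\hat w-w)-Lrb-\tfrac12Lb^2,$$

$$q\|\hat x-y\|^2\ge\tfrac12qr^2-qa^2,\qquad Lrb\le\tfrac14qr^2+L^2b^2/q .$$

Combining these and taking the infimum over $y$ gives

$$U_q(\hat x,\hat w)\ge U_{q/4}(x,w)+f_w(x,w)(\hat w-w)-K(a^2+b^2).$$

After $K\|(\hat x,\hat w)\|^2$ is added, the right side is affine in $(\hat x,\hat w)$, so it lies below the convex envelope. Evaluation at $(x,w)$ yields

$$U_{q/4}\le E\le U_q .$$

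Both bounds are at least $v(w)$. Since $R$ is closed, each equals $v(w)$ precisely when $x$ solves (1). Thus $E$ is exact.

The function $\phi=U_q+K\|\cdot\|^2$ satisfies

$$\phi(\xi+\eta)+\phi(\xi-\eta)-2\phi(\xi)\le(L+2q+2K)\|\eta\|^2,$$

because it is an infimum of functions which do. Its convex envelope satisfies the same inequality, as is seen by shifting all points of a convex combination by $\pm\eta$. A finite convex function with this property has a Lipschitz gradient [19]. Q.E.D.

Squared slack variables escape Theorem 1 because their optimal values are not Lipschitz in the data. For $R=[0,\infty)$, the polynomial $(u^2-z)^2$ has minimum $D(z)^2$, attained at $u=\sqrt{\max(z,0)}$. The last theorem shows that this square root cannot be improved by any reformulation with Lipschitz second derivatives, however many variables it uses.

**Theorem 7.** Suppose $E(u,z)$ has locally Lipschitz second derivatives. Suppose that for each $z$ near $x_0\in R$ its minimum over $u\in\mathbb R^m$ is $D(z)^2$, attained at a point $u(z)$. If

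$$\|u(z)-u(x_0)\|=o\left(\|z-x_0\|^{1/2}\right),$$

then the tangent cone of $R$ at $x_0$ is a linear subspace.

*Proof:* Near $(u(x_0),x_0)$ the function $E$ is nonnegative, and it vanishes at that point. Its derivative there is zero and its Hessian $(H_{ij})$ is positive semidefinite. Hence $H_{21}=GH_{11}$ for some matrix $G$.

Put $c=z-x_0$ and $b=u(z)-u(x_0)$. Since $\|b\|^2=o(\|c\|)$, Taylor's formula gives, at $(u(z),z)$,

$$0=E_u^T=H_{11}b+H_{12}c+o(\|c\|),\qquad E_z^T=H_{21}b+H_{22}c+o(\|c\|).$$

Thus $E_z^T=Qc+o(\|c\|)$, where $Q=H_{22}-GH_{11}G^T$ is symmetric.

The function $E(u(z),\cdot)-D^2$ has a local minimum at $z$. Therefore $(D^2)'=E_z$ wherever $D^2$ is differentiable. Since $D^2$ is locally Lipschitz, it follows that

$$D(x_0+c)^2=\tfrac12c^TQc+o(\|c\|^2).$$

In particular $Q$ is positive semidefinite. The tangent cone $\{c\mid\liminf_{t\downarrow0}D(x_0+tc)/t=0\}$ is the null space of $Q$. Q.E.D.
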